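# Limits of $k$-Pareto Optimality-Based Sorting for Choice among More Than Two Items

Claude

*Autonomous unpublished manuscript*

## Abstract

When a finite partially ordered set is sorted by $k$-Pareto optimality, every prefix contains as many incomparable pairs as any down-set of the same size. We study how far this property extends to $r$-tuples of pairwise incomparable items. For transitive preferences, we prove that a prefix of size $(r-1)m$ matches every down-set of size $m$, and that this factor is exact.

We then bound what any other method can achieve in the worst case, on finite sets with the counting measure. For triples, no sorting improves on the factor 2. For a single large $r$, the best factor is $4-2^{-\Theta(r)}$. For all $r\le 2w$ at once, the best factor for choosing a down-set is exactly $w$, even when $m$ is known in advance. All lower bounds hold with only two objectives, and they survive the loss of any constant factor in the number of tuples.

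## 1 Introduction

A shortlist is useful when it contains good items and still leaves something to decide. Ruppert, Aleksandrova and Engel [1] formalized this as the *maximum choice problem*: among the sets of bounded size that are closed under passing to better items, find one with the most incomparable pairs. They proved that one sorting gives optimal sets at all of its cut-off points. It ranks an item by its *$k$-Pareto optimality*, the measure of the items that dominate it. For finite populations, this ranking goes back to Fonseca and Fleming [2].

Pairs are only the first case. A user may want three or five alternatives, none dominating another. In genetic optimization, [1] interprets choice through pairs of parents, whereas differential evolution combines three or more individuals [3]. This raises the question of whether the theorem of [1] extends to larger groups, possibly with a better sorting.

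Exact extensions fail, so we ask by what factor a prefix must be lengthened to match the optimum. We call this factor the *stretch*. Chrobak, Kenyon, Noga and Young [6] studied the same kind of guarantee for facility location. Their doubling argument gives stretch 4 for any single monotone objective, including ours. In the Boolean lattice, one sorting maximizes the largest antichain of every prefix [4, 5]. We know of no earlier bounds specific to counting larger antichains in the prefixes of general orders.

We assume throughout that strict preference is transitive. Our contributions are as follows.

1. We extend the theorem of [1] to $r$-tuples, for arbitrary $\sigma$-finite measures. The worst-case stretch of $k$-Pareto sorting is exactly $r-1$ (Sections 2.3 and 3).
2. For finite sets with the counting measure, we prove that the best worst-case stretch of any sorting is 2 for triples and $4-2^{-\Theta(r)}$ as $r$ grows. Thus $k$-Pareto sorting is best possible for $r=3$, and is not for $r\ge5$ (Section 4). The case $r=4$ remains open.
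3. In the same setting, we prove that matching all $r\le 2w$ with one set costs a factor of exactly $w$ in the worst case. Thus no method improves the simultaneous guarantee $2w-1$ of $k$-Pareto sorting by a factor of two (Section 5).
4. We show that the characterization of hyperbolas in [1] fails for every $r\ge3$, and that sorting by Pareto fronts has unbounded stretch for triples (Section 6).

## 2 Sorting with Higher-Order Choice

### 2.1 Definitions

Let $(X,\Sigma,\mu)$ be a $\sigma$-finite measure space with a measurable, irreflexive and transitive relation $\prec$, denoted $R^*$ in [1]. We read $y\prec x$ as "$y$ dominates $x$". A *selection* is a measurable set that contains all dominators of each of its items. The *$k$-Pareto optimality* of $x$ is $\operatorname{po}(x)=\mu\{y:y\prec x\}$.

**Definition 1.** A tuple *offers choice* if none of its entries dominates another. The *choice of order $r$* of a measurable set $A$ is
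$$\operatorname{cho}_r(A)=\mu^r\{(x_1,\dots,x_r)\in A^r\text{ offering choice}\}.$$

Repeated entries are allowed, as in [1]. Thus $\operatorname{cho}_1=\mu$, and $\operatorname{cho}_2$ is the choice of [1].

**Definition 2.** A *$k$-Pareto prefix* is a selection $T$ of finite measure with $\{\operatorname{po}<k\}\subseteq T\subseteq\{\operatorname{po}\le k\}$.

Finite sets always carry the counting measure. We call a finite order *planar* if it is isomorphic to a subset of $\mathbb R^2$ under Pareto dominance, with smaller values preferred.

Let $A\,;B$ be the disjoint union in which all of $A$ dominates all of $B$. Let $A\parallel B$ be the disjoint union with no relations between the parts. Both operations preserve planarity: place the parts along a diagonal or an antidiagonal. We write $[n]$ for a chain of $n$ items.

### 2.2 The Stretch Problem

For finite $X$, let $\operatorname{opt}_r(m)$ be the largest value of $\operatorname{cho}_r$ on selections of at most $m$ items. A *sorting* $\pi$ lists $X$ so that every item follows its dominators. Let $\pi[s]$ be the set of its first $\min(\lfloor s\rfloor,|X|)$ items.

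**Definition 3.** A sorting $\pi$ has *$r$-stretch at most $\beta$* if
$$\operatorname{cho}_r(\pi[\beta m])\ge\operatorname{opt}_r(m)\qquad\text{for all integers }m\ge1 .$$

**Stretch Problem.** Find the infimum $\beta_r$ of all $\beta\ge1$ such that every finite $X$ has a sorting with $r$-stretch at most $\beta$.

The sorting may depend on $r$, and its computation is unrestricted. The result of [1] says that $\beta_2=1$, attained by sorting by $\operatorname{po}$.

### 2.3 Example

Take $r-1$ parallel chains of $KN$ items each. Add an antichain of $N$ items, dominated by all items of one chain. This order is planar, and $\operatorname{opt}_r((K+1)N)\ge N^r$.

Sorting by $\operatorname{po}$ lists the $(r-1)KN$ chain items first. Any $r$-tuple of them that offers choice has a repeated entry, so their choice of order $r$ is $O(N^{r-1})$. For large $N$, the stretch is therefore at least $(r-1)K/(K+1)$, which tends to $r-1$ as $K$ grows.

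## 3 The Higher-Order Choice Theorem

The example is the worst case for $k$-Pareto sorting.

**Theorem 1.** *Let $r\ge2$, let $S$ be a selection with $\mu(S)\le m$, and let $T$ be a $k$-Pareto prefix with*
$$\mu(T)\ge m+(r-2)\min(k,m).$$
*Then $\operatorname{cho}_r(T)\ge\operatorname{cho}_r(S)$. In particular, on finite sets, sorting by $\operatorname{po}$ has $r$-stretch at most $r-1$ for all $r\ge2$ simultaneously, however ties are broken.*

The case $r=2$ is the optimality statement of [1, Theorem 1] for transitive relations. The proof has two preparatory steps, the first of which generalizes the integral formula of [1].

Replace $X$ by $X\times[0,1]$, with $\prec$ ignoring the second coordinate. This changes no value of $\mu$, $\operatorname{po}$ or $\operatorname{cho}_r$. So we may assume that there is a measurable function $u:X\to\mathbb R$ with null level sets. For $A\subseteq X$, put $\operatorname{po}_A(x)=\mu\{y\in A:y\prec x\}$.

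**Integral Formula.** *Let $\mu(A)<\infty$, and let $B\subseteq A$ be a selection of the order induced on $A$. There are a map $t$ carrying $\mu|_{A\setminus B}$ to Lebesgue measure on $[\mu(B),\mu(A)]$, and sets $I(x)\subseteq A$ with $\mu(I(x))=t(x)-\operatorname{po}_A(x)$ almost everywhere, such that for $r\ge 2$*
$$\operatorname{cho}_r(A)-\operatorname{cho}_r(B)=r\int_{A\setminus B}\operatorname{cho}_{r-1}(I(x))\,d\mu(x).\tag{1}$$

*Proof.* Order $A$ lexicographically by $(1_{x\notin B},\operatorname{po}_A(x),u(x))$. Tied pairs form a null set. Let $t(x)$ be the measure of the items before $x$.

By symmetry, $\int_A t^n\,d\mu=\mu(A)^{n+1}/(n+1)$ for all $n$. Hence $t$ carries $\mu|_A$ to Lebesgue measure on $[0,\mu(A)]$. Since $B$ comes first, $t$ has the stated distribution on $A\setminus B$.

We claim that $y$ comes before $x$ for almost every pair with $y\prec x$. For such a pair, neither of the first two keys of $y$ exceeds that of $x$. So it suffices to show that
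$$D=\{y\in A:y\prec x,\ \operatorname{po}_A(y)=\operatorname{po}_A(x)\}$$
is null. For $y\in D$, the dominators of $y$ in $A$ form a subset of those of $x$ with the same finite measure. Thus almost every $y'\in D$ dominates $y$. By Fubini's theorem and symmetry, almost every pair in $D^2$ satisfies both $y'\prec y$ and $y\prec y'$. Hence $\mu(D)=0$.

Let $I(x)$ consist of the items before $x$ that do not dominate $x$. By the claim, it has the stated measure. Almost every tuple has a unique last entry $x$, and offers choice exactly when its other entries lie in $I(x)$ and offer choice. The tuple lies outside $B^r$ exactly when $x\notin B$. This gives (1). ∎

The second step is a measure version of the greedy count of independent sets in a graph. Write $a_+=\max(a,0)$.

**Lemma 1.** *If $\mu(A)<\infty$ and $\operatorname{po}_A\le k$ on $A$, then $\operatorname{cho}_r(A)\ge(\mu(A)-(r-1)k)_+^r$ for all $r\ge1$.*

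*Proof.* The case $r=1$ is trivial. For $r\ge2$, apply (1) with $B=\emptyset$. The set $I(x)$ inherits the hypothesis and has measure at least $t(x)-k$. By induction,
$$\operatorname{cho}_r(A)\ge r\int_0^{\mu(A)}(t-(r-1)k)_+^{r-1}\,dt=(\mu(A)-(r-1)k)_+^r .\qquad∎$$

*Proof of Theorem 1.* Put $B=S\cap T$ and $d=\mu(S\setminus T)$. We may assume $d>0$.

Apply the formula to $B\subseteq S$. On $S\setminus T$ we have $\operatorname{po}_S=\operatorname{po}\ge k$, so $0\le\mu(I(x))\le t(x)-k$ almost everywhere. This gives $k\le\mu(B)\le m$ and
$$\operatorname{cho}_r(S)-\operatorname{cho}_r(B)\le r\int_{\mu(S)-d}^{\mu(S)}(t-k)^{r-1}\,dt.\tag{2}$$

Next apply the formula to $B\subseteq T$, and apply Lemma 1 to each $I(x)$. Since $\mu(T)-d\ge\mu(B)$,
$$\operatorname{cho}_r(T)-\operatorname{cho}_r(B)\ge r\int_{\mu(T)-d}^{\mu(T)}(t-(r-1)k)_+^{r-1}\,dt.\tag{3}$$
As $k\le m$, the hypothesis gives $\mu(T)-(r-2)k\ge\mu(S)$. So the right side of (3) is at least that of (2).

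On a finite set, every prefix of a sorting by $\operatorname{po}$ is a $k$-Pareto prefix for some $k$. This proves the last statement. ∎

## 4 The Limits of Every Sorting

**Theorem 2.** *We have $\beta_3=2$. For every $r\ge3$,*
$$\max\Big\{2,\ 4-10\,(3/4)^{\lfloor (r-1)/2\rfloor}\Big\}\le\beta_r\le\min\{r-1,\ 4-2^{-r}\}.$$
*Moreover, let $\beta\ge1$ be below the lower bound. Then there are $c>0$ and arbitrarily large planar orders $X$ on which every sorting $\pi$ has a budget $m$ with*
$$\operatorname{cho}_r(\pi[\beta m])\le|X|^{-c}\operatorname{opt}_r(m).\tag{4}$$

The upper bound $r-1$ is Theorem 1. We prove the lower bounds first.

### 4.1 Reduction to Vectors

As in the reduction from online bidding in [6], we build targets of increasing cost, each worth more than all earlier ones together. The obstacle here is that $r$ parallel long chains already offer much choice of order $r$. All targets must therefore share fewer than $r$ chains.

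A *menu* is a list of nonzero vectors $v_1,\dots,v_L\in\mathbb Z_{\ge0}^{2p}$ with strictly increasing coordinate sums $|v_i|$. Each vector must be supported on one of the $p$ coordinate pairs $\{1,2\},\{3,4\},\dots$. A *route* is a sequence $0=i_0<i_1<\dots<i_n=L$. Its *ratio* is
$$\max_{1\le j\le n}\frac{|v_{i_1}\vee\dots\vee v_{i_j}|}{|v_{i_{j-1}+1}|},$$
where $\vee$ is the coordinatewise maximum.

**Lemma 2.** *Suppose that $2p<r$ and that every route of some menu has ratio greater than $\beta$. Then the conclusion (4) of Theorem 2 holds for $\beta$.*

*Proof.* For a large integer $q$, put $\varepsilon_i=q^{-(r+1)^{L-i}}$ for $0\le i\le L$, and $N=1/\varepsilon_0$. Implied constants do not depend on $q$.

For each coordinate pair, take the two chains $\{(t,0)\}$ and $\{(0,t)\}$, where $t=1,\dots,|v_L|N$. If $v_i$ has entries $(a,b)$ on this pair, add an antichain $G_i$ of $\varepsilon_iN$ points within distance $1/4$ of $(aN+\frac12,bN+\frac12)$. Among the chain items, its dominators are exactly the first $aN$ items of one chain and the first $bN$ of the other. Let $X$ be the parallel composition of these $p$ planar orders. Then $|X|=\Theta(N)$.

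The set $G_i$ and its dominators form a selection with at most
$$m_i=|v_i|N+\sum_l|G_l|\le(|v_i|+L/q)N$$
items. Thus $\operatorname{opt}_r(m_i)\ge\varepsilon_i^rN^r$.

Suppose that $A$ misses $G_i,\dots,G_L$. There are fewer than $r$ chains, so an $r$-tuple from $A$ offering choice has a repeated entry or an entry in $G_1\cup\dots\cup G_{i-1}$. As $\varepsilon_{i-1}=\varepsilon_i^{r+1}\le\varepsilon_i^r/q$,
$$\operatorname{cho}_r(A)=O(\varepsilon_{i-1}N^r)=O(1/q)\operatorname{opt}_r(m_i).\tag{5}$$

Now scan a sorting $\pi$. Record $i$ whenever an item of $G_i$ appears and $i$ exceeds all indices recorded so far. The records form a route. Before $i_j$ is recorded, at least $N|v_{i_1}\vee\dots\vee v_{i_j}|$ chain items have been listed.

Choose $j$ attaining the ratio, and put $i=i_{j-1}+1$. For large $q$, that number of chain items is at least $\beta m_i$. This holds uniformly, since there are finitely many routes. So $\pi[\beta m_i]$ misses $G_i,\dots,G_L$. Since $N$ is a fixed power of $q$, (5) implies (4). ∎

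### 4.2 The Lower Bound 2

Take $p=1$ and the menu
$$(1,0),\ (2,0),\ \dots,\ (H,0),\ (0,H+1).$$
If the next-to-last index of a route is $h\in\{0,\dots,H\}$, its last step has ratio
$$\frac{h+H+1}{h+1}\ge\frac{2H+1}{H+1}.$$
This is the familiar rent-or-buy calculation [7]. Letting $H$ grow, Lemma 2 gives the lower bound 2 for every $r\ge3$. With Theorem 1, we obtain $\beta_3=2$.

### 4.3 The Lower Bound for Large Orders

Put $p=\lfloor(r-1)/2\rfloor$ and $\kappa=\frac73(\frac34)^p$. It suffices to treat $1\le\beta<4(1-\kappa)$. Fix $\gamma$ with $\beta/(1-\kappa)<\gamma<4$. Take $J$ large in terms of $\gamma$, and then a multiple $H$ of $3^J$ with $\beta(1+1/H)\le\gamma(1-\kappa)$.

Let $x_j=(4/3)^jH$. For $0\le j<J$, *window* $j$ consists of the integers $h\in[x_j,x_{j+1})$. For each such $h$, the menu contains a vector of sum $h$, with entries
$$\big(4x_j-3h,\ \ 4(h-x_j)\big)$$
on coordinate pair number $j\bmod p$.

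Within a window, advancing by one unit costs four. Between windows, little can be reused. Indeed, the coordinatewise maximum of all vectors from earlier windows has sum at most $x_{j-p}+x_{j-p+1}=\kappa x_j$ on the pair of window $j$.

Suppose that a route has ratio at most $\beta$ and visits $n$ windows. Let $f_i$ and $l_i$ be the first and last sums it uses in the $i$-th visited window. Let $s_i$ be the sum of the coordinatewise maximum of its vectors up to $l_i$. For $i<n$, the reuse bound gives
$$s_i+(1-\kappa)f_{i+1}\le\beta(l_i+1)\le\gamma(1-\kappa)l_i,$$
$$s_{i+1}\ge s_i+(1-\kappa)f_{i+1}+4(l_{i+1}-f_{i+1}).$$

Put $z_i=s_i/((1-\kappa)l_i)$, so that $z_1\ge1$. The first inequality gives $f_{i+1}\le(\gamma-z_i)l_i$. In particular, $z_i<\gamma<4$ for $i<n$.

We finish with the ratio argument for online bidding, which [6] credits to Azar. Since $z(\gamma-z)\le\gamma^2/4$,
$$z_il_i+f_{i+1}\ge\frac{\gamma}{\gamma-z_i}f_{i+1}\ge\frac{4z_i}{\gamma}f_{i+1}.$$
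The second inequality now yields
$$z_{i+1}l_{i+1}\ge\frac{4z_i}{\gamma}f_{i+1}+4(l_{i+1}-f_{i+1}),$$
so $z_{i+1}\ge\min(4z_i/\gamma,\,4)$. For $n\ge2$ it follows that $(4/\gamma)^{n-2}\le z_{n-1}<4$. Hence $n$ is bounded in terms of $\gamma$ alone.

Finally, $f_1\le4H$, $l_i\le\frac43f_i$ and $f_{i+1}\le4l_i$, so $l_n\le(16/3)^nH$. But the route ends at $l_n\ge(4/3)^{J-1}H$, a contradiction for large $J$. Lemma 2 therefore applies. Since $4\kappa\le10(3/4)^p$, this proves the lower bound.

### 4.4 The Upper Bound $4-2^{-r}$

We refine the doubling strategy [6]. If successive optimal selections overlap, the overlap is a saving. If they do not, their private parts are mutually incomparable and can replace part of the next selection. We use the following fact:

$(*)$ If $U$ and $S$ are selections, every item of $U\setminus S$ is incomparable with every item of $S\setminus U$.

Let $S_j$ attain $\operatorname{opt}_r(2^j)$, and put $U_{-1}=\emptyset$. Let $U_j$ be a smallest selection satisfying
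$$U_{j-1}\subseteq U_j\subseteq U_{j-1}\cup S_j,\qquad \operatorname{cho}_r(U_j)\ge\operatorname{cho}_r(S_j).$$
Define the savings $g_j=2^j-|U_j\setminus U_{j-1}|\ge0$ and $\sigma_j=g_0+\dots+g_j$. Then
$$|U_j|=2^{j+1}-1-\sigma_j,\qquad |S_j\cap U_{j-1}|\le g_j .$$

**Lemma 3.** *For $j\ge r$, we have $\sigma_j\ge2^{j-r-1}$.*

*Proof.* Otherwise $d:=2^{j-r}-\sigma_j>\sigma_j$. For $j-r\le i<j$, put
$$P_i=(U_i\setminus U_{i-1})\setminus(S_{i+1}\cup\dots\cup S_j).$$
Then $|P_i|\ge2^i-g_i-g_{i+1}-\dots-g_j\ge d$. By $(*)$, items of $P_i$ are incomparable with items of $S_l\setminus U_{l-1}$ whenever $i<l\le j$. So the $r$ sets $P_i$ and the set $S_j\setminus U_{j-1}$ are mutually incomparable.

Form $W\subseteq S_j$ of size $\min(d,|S_j|)$ as follows. Take $S_j\cap U_{j-1}$, which has fewer than $d$ items, and add the last items of $S_j\setminus U_{j-1}$ in some sorting. Then $U'=U_{j-1}\cup(S_j\setminus W)$ is a selection.

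Choose injections $\varphi_a:W\to P_{j-a}$ for $a=1,\dots,r$. In a tuple of $S_j^r$ offering choice, replace each entry $x_a\in W$ by $\varphi_a(x_a)$. The new tuple lies in $(U')^r$ and offers choice. This map is injective, because the sets $P_i$ avoid $S_j$.

Thus $\operatorname{cho}_r(U')\ge\operatorname{cho}_r(S_j)$, while $|U'\setminus U_{j-1}|\le2^j-d$. Minimality of $U_j$ gives $g_j\ge d>\sigma_j$, a contradiction. ∎

For $j<r$ we have $1\ge2^{j-r-1}$. So for every $j\ge0$,
$$|U_j|\le2^{j+1}-2^{j-r-1}=(4-2^{-r})2^{j-1}.$$
Choose a sorting that has all the sets $U_j$ as prefixes. For $2^{j-1}<m\le2^j$, its first $\lfloor(4-2^{-r})m\rfloor$ items include $U_j$, and $\operatorname{cho}_r(U_j)\ge\operatorname{opt}_r(m)$. This completes the proof of Theorem 2. ∎

## 5 The Limits of Every Selection

The sorting of Section 4.4 is tailored to one order $r$, while $k$-Pareto sorting serves all orders together. For that task, linear growth of the stretch is unavoidable, even at a single known budget.

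**Theorem 3.** *Let $w\ge1$ be an integer.*

*(a) For every finite $X$ and integer $m\ge1$, some selection $U$ with $|U|\le wm$ satisfies $\operatorname{cho}_r(U)\ge\operatorname{opt}_r(m)$ for all $2\le r\le2w$.*

*(b) For every $\beta<w$, there are $c>0$ and arbitrarily large planar orders $X$, each with a budget $m$, such that every selection $U$ with $|U|\le\beta m$ satisfies $\operatorname{cho}_r(U)\le|X|^{-c}\operatorname{opt}_r(m)$ for some $r\in\{w+1,\dots,2w\}$.*

*Proof of (a).* Start with the union of optimal selections of budget $m$ for the orders $w+1,\dots,2w$. It has at most $wm$ items, all with $\operatorname{po}<m$. Add further items with $\operatorname{po}<m$, in increasing order of $\operatorname{po}$, until there are $wm$ items or none remain. The result $U$ is a selection.

If none remain, $U$ contains every selection of at most $m$ items. Otherwise, Lemma 1 handles the orders $r\le w$:
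$$\operatorname{cho}_r(U)\ge(wm-(r-1)m)^r\ge m^r\ge\operatorname{opt}_r(m).\qquad∎$$

*Proof of (b).* We build $w$ branches, each indispensable for one order.

**Construction.** Fix an integer $K$ with $wK>\beta(K+w^2+1)$. For a large integer $q$, put
$$N=q^{(w+1)!},\qquad n_i=N/q^{i!}\quad(1\le i\le w+1),\qquad m=(K+w^2+1)N.$$
Thus $n_{w+1}=1$. For $1\le i\le w$, define the branch
$$B_i=[KN]\,;\big([N]\parallel[n_i]\big).$$
Let $L_i$ be the parallel composition of $i-1$ copies of $[N]$ and $i-1$ copies of $[n_i]$. In particular, $L_1$ is empty. Set
$$X_1=B_1,\qquad X_i=(L_i\,;X_{i-1})\parallel B_i,\qquad X=X_w .$$
The order $X$ is planar and has $\Theta(N)$ items.

Call the copies of $[n_i]$ in $L_i$ and $B_i$ *short chains of generation $i$*. Let $E_i$ be the one in $B_i$.

**The optimum.** Fix $j\in\{1,\dots,w\}$. Take $B_j$, the layers $L_j,\dots,L_w$, and the first $N$ items of each of $B_{j+1},\dots,B_w$. This is a selection of at most $m$ items.

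It contains $w+j$ mutually incomparable chains. Of these, $w$ have length $N$: there are $j-1$ in $L_j$ and one in each of $B_j,\dots,B_w$. The other $j$ have length $n_j$: there are $j-1$ in $L_j$, and $E_j$. Therefore
$$\operatorname{opt}_{w+j}(m)\ge N^wn_j^j=N^{w+j}q^{-j\cdot j!}.\tag{6}$$

**Sets missing $E_j$.** Consider an antichain that misses $E_j$. Let $i$ be the largest index for which it meets $L_i$, or $i=1$ if it meets no layer. Since $L_i$ dominates $X_{i-1}$, the antichain lies in $L_i\cup B_i\cup\dots\cup B_w$.

It has at most $(i-1)+(w-i+1)=w$ items outside short chains. In short chains of generation at most $j$, it has no items if $i>j$, and at most $(i-1)+(j-i)=j-1$ items if $i\le j$.

So an antichain of $w+j$ items missing $E_j$ must meet a short chain of generation greater than $j$. Tuples with a repeated entry contribute $O(N^{w+j-1})$. Hence every $U$ that misses $E_j$ satisfies
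$$\operatorname{cho}_{w+j}(U)=O(n_{j+1}N^{w+j-1})=O\big(N^{w+j}q^{-(j+1)!}\big).\tag{7}$$
Since $(j+1)!-j\cdot j!\ge1$, (6) and (7) give $\operatorname{cho}_{w+j}(U)=O(1/q)\operatorname{opt}_{w+j}(m)$.

A selection that meets every $E_j$ contains all $w$ chains $[KN]$, and so has more than $\beta m$ items. Every selection of at most $\beta m$ items therefore misses some $E_j$. As $N$ is a fixed power of $q$, the claim follows. ∎

## 6 Further Explorations

### 6.1 Hyperbolas

In the unit square with Lebesgue measure and Pareto dominance, the region $T_k=\{x_1x_2\le k\}$ maximizes choice among selections of its area [1]. This too is special to pairs.

**Proposition 1.** *For $r\ge3$ and $0<k<1$, some selection with the same area as $T_k$ has strictly larger $\operatorname{cho}_r$.*

*Proof.* For $k\le a\le1$, put $H_a=T_k\cap\{x_2>k/a\}$ and $V_a=T_k\cap\{x_1>a\}$. These sets are mutually incomparable. Their union consists of the points of $T_k$ incomparable with the boundary point $(a,k/a)$. Let $F(a)=\operatorname{cho}_{r-1}(H_a\cup V_a)$, a continuous function.

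Put $a=k+\delta$. The set $H_a$ has area $\delta+O(\delta^2)$. The set $V_k\setminus V_a$ is a strip of width $\delta$ and height $1-O(\delta)$. A point of this strip at height $s$ is incomparable with exactly those points of $V_a$ that have $x_2<s$. Tuples with two entries in these thin sets have measure $O(\delta^2)$. Hence
$$F'(k^+)=(r-1)\int_0^1\big[\operatorname{cho}_{r-2}(V_k)-\operatorname{cho}_{r-2}(V_k\cap\{x_2<s\})\big]\,ds>0.$$
The inequality holds because the integrand is nonnegative and, as $r\ge3$, positive for small $s$.

Since $F$ is not constant, some smooth $\psi$ with compact support in $(k,1)$ satisfies $\int\psi=0$ and $\int\psi F>0$. Move the boundary to $x_2=k/x_1+\varepsilon\psi(x_1)$. For small $\varepsilon>0$ it still decreases and stays in the square, so it bounds a selection of the same area. The same first-order count shows that $\operatorname{cho}_r$ changes by $r\varepsilon\int\psi F+O(\varepsilon^2)>0$. ∎

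### 6.2 Selection in Genetic Optimization

Sorting by Pareto fronts, used in NSGA-II [8], repeatedly removes the undominated items. It has no guarantee comparable to Theorem 1.

**Proposition 2.** *The 3-stretch of sorting by Pareto fronts is unbounded on planar orders, however ties are broken.*

*Proof.* Let $A$ be $[N]$ followed in series by an antichain of $N$ items. Let $B$ be the series composition of $N$ antichains of $K$ items each. In $A\parallel B$, we have $\operatorname{opt}_3(2N)\ge N^3$.

The first $N$ fronts consist of $[N]$ and $B$. They have $(K+1)N$ items but only $O_K(N^2)$ triples offering choice. For large $N$, the stretch is at least $(K+1)/2$. ∎

By contrast, the best $2m$ individuals under $\operatorname{po}$ always contain at least as many triples offering choice as any selection of $m$ individuals. This guarantee concerns the number of such triples, not their proportion.

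## 7 Conclusion

For transitive preferences on finite sets, exact maximization of choice by one sorting is possible for pairs and impossible in general for larger tuples. Sorting by $k$-Pareto optimality loses a factor of exactly $r-1$ in size in the worst case. This is optimal for triples, and within a factor of two of optimal when all orders up to $2w$ matter. A sorting built for one large order achieves $4-2^{-\Theta(r)}$, although our construction requires optimal selections and is not claimed to be efficient.

Three questions remain open: the value of $\beta_4\in[2,3]$, the base of the exponential in $4-\beta_r$, and the best stretch of a sorting for all orders up to $2w$, which lies between $w$ and $2w-1$.
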